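\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{latexsym}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\begin{document}

\title{A Short Proof of Yu's Extension of an\\ Asymptotic Series of Ramanujan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu extended an asymptotic series of Ramanujan for Poisson averages to $E\phi(U_x)$, where $U_x\geq 0$ has mean $x$ and cumulant generating function $xg(s)$ near $s=0$, and $\phi$ is polynomially bounded with derivatives controlled by a suitably regular function $G$. We prove Yu's theorem by taking expectations in one pointwise inequality for the Taylor remainder. No tail probability is estimated, and the only probabilistic input is the moment formula that defines the coefficients. We make explicit a tacit hypothesis without which the theorem fails, namely that $G$ is not eventually zero. The proof also applies to sums of nonnegative i.i.d.\ variables with positive mean and finite moments of all orders.
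\end{abstract}

\section{Ramanujan's Series and Its Remainder}
In the language of central moments, Entry 10 in Chapter 3 of Ramanujan's second notebook takes the following form (see Berndt \cite{B} and Evans \cite{E}; the hypotheses are those of \cite[Theorem 1]{Y}).

\begin{theorem}
\label{ram}
Let $\phi$ and $G$ be real functions on $[0,\infty)$ that grow at most polynomially at infinity, with $G(x)\gg e^{-c\sqrt{x}}$ as $x\to\infty$ for some $c>0$. Suppose that, for some $x_0>0$ and $A\geq 1$, the function $\phi$ is infinitely differentiable on $(x_0,\infty)$ and
\begin{equation}
\label{der}
\frac{|\phi^{(m)}(x)|}{m!}\leq G(x)\left(\frac{A}{x}\right)^m
\end{equation}
for all $m\geq 0$ and $x>x_0$. Let $U_x$ be Poisson with mean $x$, and write $\mu_n=E(U_x-x)^n$. For each fixed integer $M\geq 1$ we then have
\begin{equation}
\label{series}
E\phi(U_x)=\phi(x)+\sum_{n=2}^{2M-2}\mu_n\frac{\phi^{(n)}(x)}{n!}+O\left(G(x)x^{-M}\right),\quad x\to\infty.
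\end{equation}
\end{theorem}

Yu \cite{Y} carried (\ref{series}) over to a class of distributions that includes the binomial, negative binomial and gamma. The purpose of this note is a simpler proof of that result. It is stated as Theorem \ref{main} in Section 2 and proved in Section 3. Section 4 adapts the argument to Theorem \ref{ram}, whose hypothesis on $G$ is different.

Throughout we use the notation
$$T_x(y)=\sum_{n=0}^{2M-1}\frac{\phi^{(n)}(x)}{n!}(y-x)^n,\qquad R_x(y)=\phi(y)-T_x(y),\qquad w=\frac{(y-x)^2}{x}.$$
The main task is to show that $ER_x(U_x)=O(G(x)x^{-M})$. Yu, following Berndt, splits this expectation over three intervals. A Chernoff-type lemma for the two tails is applied to four truncated expectations, Lagrange's remainder handles the middle interval, and the moments are analyzed by induction from a recursion involving cumulants.

We keep the Taylor polynomial and the Lagrange estimate. The tail lemma and its four applications are replaced by the remark that, for $\eta>0$,
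\begin{equation}
\label{key}
|y-x|>\eta x\quad\Longrightarrow\quad w>\eta|y-x|>\eta^2x.
\end{equation}
Thus, away from $x$, anything of polynomial size in $x$ and $y$ is of polynomial size in $w$ alone. Powers of $w$ cost nothing, since at $y=U_x$ they have bounded expectations. The induction is replaced by a comparison of coefficients.

\section{The General Version}
The following is Theorem 2 of \cite{Y}.

\begin{theorem}
\label{main}
Fix an integer $M\geq 1$ and an unbounded set $\Omega\subset[0,\infty)$, and assume the following.
\begin{itemize}
\item[(i)] The real function $\phi$ is Borel measurable on $[0,\infty)$, and $|\phi|$ is bounded by a polynomial.
\item[(ii)] The function $G$ grows at most polynomially and is not eventually zero. There are constants $A\geq1$, $B$ and $\eta\in(0,1)$ such that, for all large $x$, the derivatives $\phi^{(m)}(x)$, $1\leq m\leq 2M$, exist and obey (\ref{der}), and
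\begin{equation}
\label{reg}
G(y)\leq BG(x)\quad\mbox{for } |y-x|\leq\eta x.
\end{equation}
\item[(iii)] The random variables $U_x\geq0$, $x\in\Omega$, satisfy $Ee^{sU_x}=e^{xg(s)}<\infty$ for $|s|<\delta$, where $\delta>0$ and $g$ are independent of $x$, and $g'(0)=1$.
\end{itemize}
Then $\mu_n=E(U_x-x)^n=\sum_{k=0}^n c_{kn}x^{n-k+1}$ for $n\geq2$, with constants $c_{kn}$ depending only on $g$, and as $x\to\infty$ in $\Omega$,
\begin{equation}
\label{general}
E\phi(U_x)=\phi(x)+\sum_{n=2}^{2M-2}\ \sum_{k=\lfloor (n+1)/2\rfloor+1}^{n}c_{kn}x^{n-k+1}\frac{\phi^{(n)}(x)}{n!}+O\left(G(x)x^{-M}\right).
\end{equation}
\end{theorem}

The words ``not eventually zero'' are absent from \cite{Y}, but they are needed there when exponentially small terms are absorbed into $O(G(x)x^{-M})$. Without them the statement is false: if $G\equiv0$, $\phi$ is the indicator of $[0,1)$ and $U_x$ is Poisson, then (\ref{general}) reads $e^{-x}=0$. The excluded case is easily settled directly. There $\phi$ equals a constant $a$ from some point on, so $|\phi(y)-a|\leq Ce^{-sy}$ on $[0,\infty)$, where $s\in(0,\delta)$ is chosen with $g(-s)<0$. Hence $E\phi(U_x)-a=O(e^{xg(-s)})$ is exponentially small.

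The tools of our proof are classical. Dominating a function away from the mean by a high even power of the deviation is Chebyshev's device. It is standard for positive linear operators; see Sikkema \cite{S} for the general expansion theorem, and Abel, Agratini and P\u{a}lt\u{a}nea \cite[Lemma 7]{AAP} for a recent use of the device. Related expansions for a fixed function of a sample mean are given by Oehlert \cite{O}, Khan \cite{K} and Volkov \cite{V}. In Theorem \ref{main} the function applied to $U_x/x$ is, after normalization, $t\mapsto\phi(xt)/G(x)$. It changes with $x$ and may grow like a power of $x$ near $t=0$. The point of (\ref{key}) is that this growth is absorbed along with everything else.

For the Poisson family, Zacharovas \cite[Corollary 1.8]{Z} obtains an expansion of this kind through finite differences, allowing faster growth and bounding only the highest derivative. For the general families of Theorem \ref{main}, the only earlier proof we know is Yu's.

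{\bf Example} Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ and nonnegative, with mean $a>0$ and all moments finite. Put $U_x=Y_1+\cdots+Y_m$ for $x=ma$. Condition (iii) may fail, as it does for lognormal $Y$. However, Section 3 uses the generating function only through the identity (\ref{gf}). By independence, that identity holds for formal power series, with
$$h(s)=\frac1a\log\sum_{n\geq0}E(Y-a)^n\frac{s^n}{n!},$$
which has no constant or linear term. So (\ref{general}) remains valid under (i) and (ii). For instance, take $\phi(x)=G(x)=\sqrt{x}$ and $M=3$, and write $\kappa_j=E(Y-a)^j/a$ for $j=2,3$. Then
$$E\sqrt{U_x}=\sqrt{x}\left(1-\frac{\kappa_2}{8x}+\frac{8\kappa_3-15\kappa_2^2}{128x^2}+O(x^{-3})\right).$$
Ramanujan's Poisson example is the case $\kappa_2=\kappa_3=1$.

\section{Proof of Theorem \ref{main}}
Constants below do not depend on $x$ or $y$.

\begin{lemma}
\label{lem}
Under (i) and (ii), there are a constant $C$ and an integer $N\geq1$ such that, for all large $x$ and all $y\geq0$,
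$$|R_x(y)|\leq C\,G(x)x^{-M}\left(w^M+w^N\right).$$
\end{lemma}
{\bf Proof.} First, $1/G$ grows at most polynomially. Indeed, $G$ is eventually nonnegative by (\ref{der}), so we can fix a large $x_1$ with $G(x_1)>0$. Any $x\geq x_1$ is reached from $x_1$ in $\ell=O(\log x)$ steps $t\to t'$ with $t\leq t'\leq(1+\eta)t$. At each step $G(t)\leq BG(t')$ by (\ref{reg}). Hence $0<1/G(x)\leq B^{\ell}/G(x_1)=x^{O(1)}$.

If $|y-x|\leq\eta x$, then Lagrange's remainder, (\ref{der}) and (\ref{reg}) give, with $\zeta$ between $x$ and $y$,
$$|R_x(y)|\leq G(\zeta)\left(\frac{A|y-x|}{\zeta}\right)^{2M}\leq B\left(\frac{A}{1-\eta}\right)^{2M}G(x)x^{-M}w^M.$$

If $|y-x|>\eta x$, then (\ref{key}) shows that $x$ and $y$ are both $O(w)$, and that $w\geq1$ for large $x$. Each of $|\phi(y)|$, $|T_x(y)|$ and $x^M/G(x)$ is bounded by a fixed polynomial in $x$ and $y$, by (i), (\ref{der}) and the polynomial growth of $G$ and $1/G$. Therefore $x^M|R_x(y)|/G(x)=O(w^N)$ for some $N$. \hfill$\Box$

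\medskip
{\bf Proof of Theorem \ref{main}.} A moment generating function that is finite near zero is analytic there and generates the moments. So by (iii), $h(s)=g(s)-s$ is analytic near zero, $h(0)=h'(0)=0$, and
\begin{equation}
\label{gf}
\sum_{n\geq0}\mu_n\frac{s^n}{n!}=e^{xh(s)}=\sum_{j\geq0}\frac{x^jh(s)^j}{j!}.
\end{equation}
Write $[s^n]$ for the coefficient of $s^n$. Since $s^{2j}$ divides $h(s)^j$, we obtain the classical formula
\begin{equation}
\label{mom}
\mu_n=\sum_{j=1}^{\lfloor n/2\rfloor}x^j\,\frac{n!}{j!}\,[s^n]h(s)^j,\quad n\geq1.
\end{equation}
Setting $j=n-k+1$ identifies the $c_{kn}$ and shows that the inner sum in (\ref{general}) is $\mu_n$. Moreover $\mu_1=0$ and $\mu_n=O(x^{\lfloor n/2\rfloor})$. Now put $y=U_x$ in Lemma \ref{lem} and take expectations:
$$\left|E\phi(U_x)-\sum_{n=0}^{2M-1}\mu_n\frac{\phi^{(n)}(x)}{n!}\right|\leq C\,\frac{G(x)}{x^M}\left(\frac{\mu_{2M}}{x^M}+\frac{\mu_{2N}}{x^N}\right)=O\left(G(x)x^{-M}\right).$$
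By (\ref{der}), the term $n=2M-1$ is $O(x^{M-1}G(x)x^{1-2M})=O(G(x)x^{-M})$. This proves (\ref{general}). \hfill$\Box$

\section{Proof of Theorem \ref{ram}}
Theorem \ref{ram} does not assume (\ref{reg}), and it allows $G$ to decay faster than any power. We therefore replace the powers of $w$ by $e^{\lambda\sqrt{w}}$, a weight that also appears in the hypothesis of \cite[Theorem 1.7]{Z}.

Redefine $\phi$ to be zero at the nonintegers in a sufficiently long initial interval. This leaves (\ref{series}) unchanged for large $x$ and makes (i) hold. Put $\eta=1/(3A)$ and let $x$ be large.

If $|y-x|\leq\eta x$, then $A|y-x|/\zeta\leq1/2$ for all $\zeta$ between $x$ and $y$. The Lagrange remainder of order $m$ is thus at most $2^{-m}\sup_{|\zeta-x|\leq\eta x}G(\zeta)$, which tends to zero as $m\to\infty$. So the Taylor series at $x$ converges to $\phi(y)$, and
$$|R_x(y)|\leq G(x)\sum_{m\geq2M}\left(\frac{A|y-x|}{x}\right)^m\leq\frac32A^{2M}G(x)x^{-M}w^M.$$
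If $|y-x|>\eta x$, then $x^M|R_x(y)|$ is bounded by a polynomial in $x$ and $y$, and so is $O(w^N)$ as before. By (\ref{key}) we also have $1/G(x)=O(e^{c\sqrt{x}})=O(e^{c\sqrt{w}/\eta})$.

In both cases $|R_x(y)|\leq C\,G(x)x^{-M}e^{\lambda\sqrt{w}}$ with $\lambda=1+c/\eta$. For the Poisson family $h(s)=e^s-1-s$, which is $O(s^2)$ near zero, so
$$Ee^{\lambda|U_x-x|/\sqrt{x}}\leq e^{xh(\lambda/\sqrt{x})}+e^{xh(-\lambda/\sqrt{x})}=O(1).$$
Hence $ER_x(U_x)=O(G(x)x^{-M})$. Discarding the term $n=2M-1$ as in Section 3 gives (\ref{series}). \hfill$\Box$

\end{document}
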